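\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Vol}{\mathsf{Vol}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bkt}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Contextual Recommendation Below $\sqrt d$:\\ Optimal Regret for Every List Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual recommendation, a user values actions in the unit ball of $\R^d$ according to a hidden linear function. A learner repeatedly recommends actions from a changing set, and observes only which action the user likes best. Gollapudi et al.\ gave algorithms with regret $O(d\log T)$ and $\exp(O(d\log d))$, and with regret $O(d^2\log d)$ when $\poly(d)$ actions may be recommended at once. The best bound known today is $O(\sqrt d)$, which is optimal for a single recommendation.

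We determine the optimal regret for every number $L$ of recommendations per round, up to absolute constants. It is $\Theta(\sqrt{d/\log 2L})$ for $L\le 2^d$ and $\Theta(L^{-2/(d-1)})$ for larger $L$. In particular, any growing list size brings the regret below $\sqrt d$. Our algorithm is deterministic, and has a randomized polynomial-time implementation for explicitly given action sets.

We also answer a question of Gollapudi et al.\ about classical cutting-plane algorithms: the center-of-gravity algorithm has regret $\exp(\Theta(d))$, and the John ellipsoid algorithm has regret $\exp(\Theta(d\log d))$. Finally, we give bounds for users who only improve on the list, which are tight when the number of actions is polynomial in $L$.
\end{abstract}

\section{Introduction}

A navigation service usually shows a driver several routes. It does not know how the driver trades off time, tolls and distance, and all it learns from a trip is which route was taken. Showing more routes can only help, but room on the screen is limited. How much is a longer list worth?

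Gollapudi et al.\ \cite{G} model this as \emph{contextual recommendation}. A vector $w^*$ is hidden in the unit ball $\B\subseteq\R^d$. In round $t$ the learner sees a set of actions $\X_t\subseteq\B$, recommends a list $L_t\subseteq\X_t$ of at most $L$ actions, and is told an action $x_t^*$ that maximizes $\bkt{w^*}{\cdot}$ over $\X_t$. Its regret is
\[
\mathrm{Reg}=\sum_{t=1}^T\Big(\bkt{w^*}{x_t^*}-\max_{x\in L_t}\bkt{w^*}{x}\Big).
\]
The main results of \cite{G} are bounds of $O(d\log T)$ and $\exp(O(d\log d))$ for $L=1$, together with $O(d^2\log d)$ for $L=O(d^4)$. All three have been superseded by algorithms with regret $O(\sqrt d)$ and $L=1$ \cite{Sakaue,Gupta,Zhou}. One recommendation cannot do better \cite{STBO}, and we know of no better bound for lists of polynomial size. In this paper we find the optimal rate for all $L$.

\begin{theorem}[Theorems \ref{thm:upper} and \ref{thm:lower}]\label{thm:main}
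For all $d\ge2$, $L\ge1$ and $T\ge d$, the minimax regret of contextual recommendation with lists of size $L$ is
\[
\Theta\left(L^{-2/(d-1)}\sqrt{1+\frac{d}{\log 2L}}\right),
\]
where the implied constants are absolute. The upper bound is attained by a deterministic algorithm that does not know $T$. The lower bound holds for randomized algorithms.
\end{theorem}

For $L\le 2^d$ the first factor lies in $[1/16,1]$, so the rate is $\sqrt{d/\log 2L}$. For bounded $L$ we recover the known rate. The improvement is for growing $L$. With the list size of \cite{G}, for example, the regret is $\Theta(\sqrt{d/\log d})$.

\subsection{Cutting-plane methods and filters}

The perceptron has regret $O(\sqrt N)$ over $N$ rounds. To reach $\sqrt{d/\log L}$, it would therefore suffice to run it on only $O(d/\log L)$ rounds and to lose little on all the others. The difficulty is that losses are never observed, so it is not clear which rounds matter.

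We build algorithms that can tell. A \emph{filter} makes recommendations and, after seeing the feedback, either \emph{keeps} the round or \emph{passes} it on. It must pass few rounds, and have small total loss on the rounds it keeps. A list lets us run several filters in series, since we can display all of their recommendations before knowing which one will be responsible for the round.

\subsection{Our results and techniques}

We prove the following.
\begin{enumerate}
\item The optimal regret for every list size (Theorem \ref{thm:main}). It can be attained in expectation in time $\poly(d,L,t,|\X_t|)$ in round $t$. Unlike the single-recommendation algorithms of \cite{G,Gupta,Zhou}, this implementation needs $\X_t$ explicitly, and not just through a linear optimization oracle.
\item The regret of two classical cutting-plane algorithms. Gollapudi et al.\ prove their $\exp(O(d\log d))$ bound for querying the center of the John ellipsoid and for querying the center of gravity, and ask whether either rule has regret $\poly(d)$. Neither does. Their bound has the right order in the exponent for the first rule, and improves to $\exp(\Theta(d))$ for the second (Section \ref{sec:classical}).
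\item Bounds for \emph{local} contextual recommendation, where there are $A$ actions and the user reports any action at least as good as the list. For $4L\le A\le 2^{cd}$, the optimal regret is $O(\frac AL\sqrt{d/\log L})$ and $\Omega(\frac AL\sqrt{d/\log A})$ (Section \ref{sec:local}).
\end{enumerate}

To describe the main algorithm, suppose $L\le 2^d$ and let $n=d/\log L$. The first filter is a cutting-plane algorithm, obtained from that of Gupta et al.\ \cite{Gupta} by letting the length of a step adapt to the round. It reduces an unbounded horizon to $O(d\log L)$ rounds at a cost of $O(\sqrt n)$.

The second filter is where the list helps. It maintains a log-concave distribution over $w$, treats it as an electorate, and recommends a list that no single action beats for more than an $L^{-\Omega(1)}$ fraction of the voters. Log-concavity then gives two cases. Either the feedback removes almost all of the mass, with a margin, or the loss has a very thin tail and we can bet heavily on it at no cost. The filter passes the round in the first case and keeps it in the second. This reduces $Mn$ rounds to $O(n\log M)$ rounds at a cost of $O(\sqrt n\,\log M/M)$. A series of such filters leaves $O(n)$ rounds for the perceptron, and their costs sum to $O(\sqrt n)$.

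\subsection{Related work}

For $L=1$ the problem is also called online inverse linear optimization. Regret $O(\sqrt T)$ was obtained in \cite{SJ,BPS}, and regret logarithmic in $T$ in \cite{G,BFL,STBO}. A horizon-free $O(d)$ bound appeared in a preprint of Dewasurendra \cite{Dew}, and Cai et al.\ \cite{Cai} obtained it efficiently. Sakaue \cite{Sakaue} reached $O(\sqrt d)$. Gupta et al.\ \cite{Gupta} did so deterministically in polynomial time, and Zhou \cite{Zhou} reduced the overhead to $O(d^2)$ per round. The closest of these to our work is \cite{Gupta}, whose algorithm and accounting we adapt in Section \ref{sec:first}.

Lists have also been studied in learning from demonstrations. For a finite reward class $\mathcal R$, Joshi et al.\ \cite{Joshi} show that the complexity is $\Theta(\log_{L+1}|\mathcal R|)$; see also \cite{CM}. Applying such a bound to a net of the ball gives a linear dependence on $d$.

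Several of our tools are borrowed. Lists that no action beats are the stable committees of social choice \cite{CJMW,JMW}. Density updates were used for contextual search in \cite{PPS}, and comparing a posterior with a Gaussian around the target is a standard device \cite{KN}. Lobel, Paes Leme and Vladu \cite{LPV} observed that thin directions can slow down the center-of-gravity method, and our exponential lower bounds exploit the same effect.

\section{Model and preliminaries}

Throughout, $d\ge 2$, logarithms are natural, and implied constants are absolute.

\paragraph{Contextual recommendation.} Action sets are nonempty compact subsets of $\B$ and may be chosen adaptively. For a nonempty finite list $S$ and an action $y$, define the concave function
\[
\ell_{S,y}(w)=\min_{x\in S}\bkt{w}{y-x}.
\]
The \emph{loss} of $S$ on feedback $y$ is $\ell_{S,y}(w^*)$. We call $y\in\X_t$ \emph{valid} for $S$ if this loss is nonnegative. An optimal action is valid for every list, and with optimal feedback the total loss is the regret. Our bounds on the total loss hold for any valid feedback, even if it is chosen after seeing the list.

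\paragraph{Cutting-plane algorithms.} In round $t$ the learner queries a point $p_t\in\R^d$. A separation oracle then returns any unit vector $v_t$ such that $r_t:=\bkt{w^*-p_t}{v_t}\ge0$. The regret is $\sum_t r_t$. The knowledge sets are $K_1=\B$ and $K_{t+1}=K_t\cap\{w:\bkt{w-p_t}{v_t}\ge0\}$.

\subsection{Convex geometry preliminaries}

Pr\'ekopa's theorem \cite{Prekopa} says that a measure $\mu$ with a log-concave density satisfies $\mu((1-\lambda)U+\lambda V)\ge\mu(U)^{1-\lambda}\mu(V)^\lambda$ for convex sets $U,V$ and $0<\lambda<1$. Hence $s\mapsto\mu(\ell>s)$ is log-concave for every concave function $\ell$.

The John ellipsoid of a convex body $K$ is its inscribed ellipsoid of largest volume. Let $p$ be either its center or the center of gravity of $K$. It is classical (see \cite{Schneider}) that $p$ is interior to $K$, commutes with invertible affine maps, is continuous in the Hausdorff metric, and satisfies $K-p\subseteq-d(K-p)$. If an affine function $g$ is nonnegative on $K$, evaluating it at $p-(w-p)/d$ gives
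\begin{equation}\label{eq:center}
g(p)\ge g(w)/(d+1)\qquad\text{for all }w\in K.
\end{equation}

\begin{theorem}[Milman and Pajor \cite{MP}]\label{thm:mp}
If a convex body $K\subseteq\R^d$ has center of gravity $0$, then $\Vol(K\cap-K)\ge2^{-d}\Vol(K)$.
\end{theorem}

\subsection{Stable lists}

The next lemma is a weak form of the theorem on approximately stable committees in \cite{JMW}. We include a proof, which uses the stable lotteries of \cite{CJMW}.

\begin{lemma}\label{lem:stable}
Let $\mu$ be a probability measure on $\R^d$, let $\X$ be an action set, and let $q\ge1$ be an integer. There is a list $S\subseteq\X$ with $|S|\le q^2$ such that $\mu(\ell_{S,y}>0)\le3/q$ for every $y\in\X$.
\end{lemma}

\begin{proof}
First let $\X$ be finite. Consider the zero-sum game in which one player picks $S\in\X^q$, the other picks $y\in\X$, and the first pays $\mu(\ell_{S,y}>0)$. If $y$ and the entries of $S$ are independent draws from one distribution, then by symmetry the expected payment is at most $1/(q+1)$. By the minimax theorem, some distribution $\Delta$ on $\X^q$ pays at most $1/q$ against every $y$.

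Let $\theta(w)$ be the smallest median of $\max_{x\in S}\bkt wx$ under $S\sim\Delta$. If $\bkt wy>\theta(w)$, then $\ell_{S,y}(w)>0$ with probability at least $1/2$. Hence
\[
\mu\{w:\bkt wy>\theta(w)\}\le2/q\qquad\text{for every }y.
\]
Let $U$ be the union of $q$ independent draws from $\Delta$. The set $\{w:\max_{x\in U}\bkt wx<\theta(w)\}$ has expected measure at most $2^{-q}$, so with probability at least $1/2$ its measure is at most $1/q$. Every $w$ with $\ell_{U,y}(w)>0$ lies in one of these two sets, so such a $U$ works.

For compact $\X$, apply this to finite $1/i$-dense subsets $\X^{(i)}$, and pass to a subsequence along which the resulting $q^2$-tuples $S_i$ converge to some $S$. Given $y\in\X$, choose $y_i\in\X^{(i)}$ converging to $y$. Then $\ell_{S_i,y_i}\to\ell_{S,y}$ pointwise, and Fatou's lemma gives the claim.
\end{proof}

\section{From Filters to Contextual Recommendation}

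A \emph{filter of size $s$} is a deterministic algorithm with two operations. Shown an action set, it proposes a list of at most $s$ actions, without changing its state. If it is then \emph{given} the round, it sees the feedback, declares the round kept or passed, and updates its state.

We call it an \emph{$(N,N',R)$-filter} if the following holds for every $w^*\in\B$. Whenever it is given at most $N$ rounds, all with feedback valid for its lists, it passes at most $N'$ of them and has total loss at most $R$ on the rest. We allow $N=\infty$.

\begin{lemma}\label{lem:chain}
Let $N_0=\infty$ and $N_I=0$. Suppose that for $i=1,\dots,I$ we have an $(N_{i-1},N_i,R_i)$-filter of size $s_i$. Then there is an algorithm with list size $\sum_i s_i$ whose total loss under valid feedback is at most $\sum_iR_i$.
\end{lemma}

\begin{proof}
Recommend the union of the $I$ proposals. Give each round to the first filter, and give it to filter $i+1$ exactly when filter $i$ passes it. Feedback that is valid for the union is valid for each proposal. By induction, filter $i$ is therefore given at most $N_{i-1}$ rounds, and every round is kept by some filter. The loss of the union in a round is at most the loss of the filter that keeps it.
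\end{proof}

\section{Designing Low-Regret Filters}

\subsection{A filter for an unbounded horizon}\label{sec:first}

We start from the algorithm of Gupta et al.\ \cite{Gupta}. It moves its query in a variable metric, and revokes an update of the metric once the query has moved far from where the update was made. Their moves all last the same time. Ours last longer when the query moves slowly, and the duration of a move will tell us whether to keep the round.

Start with $p_1=0$ and an empty set $\A$ of \emph{active} rounds. Each past round $s$ has positive numbers $u_s$ and $h_s$, defined below. For the current point $p$, write
\[
H=I+\sum_{s\in\A}\frac{v_sv_s^\top}{12h_s},\qquad z_s=\bkt{p-p_{s+1}}{v_s}.
\]
After querying $p_t$ and receiving $v_t$, do the following.
\begin{enumerate}
\item Starting from $p=p_t$ at time $\alpha=0$, move with velocity $\dot p=H^{-1}v_t$. Whenever $z_s$ reaches $6u_s$ for some $s\in\A$, remove $s$ from $\A$ permanently.
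\item Stop at the time $\alpha=\alpha_t$ at which $\alpha^3\bkt{p-p_t}{v_t}=d^{-2}$.
\item Let $p_{t+1}=p$, $u_t=\bkt{p_{t+1}-p_t}{v_t}$ and $h_t=u_t/\alpha_t$, and add $t$ to $\A$.
\end{enumerate}
The path has at most $|\A|+1$ linear pieces. On each of them $\bkt{p}{v_t}$ grows at rate $v_t^\top H^{-1}v_t\in(0,1]$, so $\alpha_t$ is well defined.

\begin{theorem}\label{thm:weighted}
There is an absolute constant $C$ such that, against every separation oracle,
\[
\alpha_t\ge d^{-1/2},\qquad\sum_t\alpha_tr_t\le C,\qquad\sum_t\alpha_t^{-2}\le Cd^2 .
\]
\end{theorem}

\begin{proof}
The number $h_t$ is the time average of $v_t^\top H^{-1}v_t$ over round $t$, so $h_t\le1$. The stopping rule says that $\alpha_t^4h_t=d^{-2}$. This gives the first claim, and also
\begin{equation}\label{eq:ct}
c_t:=\alpha_tu_t=\frac1{d^2\alpha_t^2}=\frac{\sqrt{h_t}}{d}.
\end{equation}

During round $t$, the equation $H\dot p=v_t$ reads $\dot p=v_t-\sum_{s\in\A}\dot z_sv_s/(12h_s)$. We also have $\bkt{w^*-p}{v_t}\ge r_t-u_t$, and $\bkt{w^*-p}{v_s}=r_s-u_s-z_s$ for $s<t$. Therefore
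\[
\frac{d}{d\alpha}\,\frac12\norm{w^*-p}^2\le-(r_t-u_t)+\sum_{s\in\A}\frac{(r_s-u_s-z_s)\,\dot z_s}{12h_s}.
\]
Integrate this over the first $T$ rounds. Each $z_s$ starts at $0$. Write $\zeta_su_s$ for its value when $s$ is removed, or at the end if $s$ is never removed. Since $\norm{w^*-p_1}\le1$, we obtain
\[
-\frac12\le\sum_{s\le T}\left[-\alpha_sr_s\Big(1-\frac{\zeta_s}{12}\Big)+c_s\Big(1-\frac{\zeta_s}{12}-\frac{\zeta_s^2}{24}\Big)\right].
\]
We always have $\zeta_s\le6$. The coefficient of $c_s$ is always at most $2$, and it equals $-1$ if $s$ was removed. From now on let $\A$ be the final active set. As $r_s\ge0$,
\begin{equation}\label{eq:ledger}
\frac12\sum_{s\le T}\alpha_sr_s+\sum_{s\le T}c_s\le\frac12+3\sum_{s\in\A}c_s .
\end{equation}

It remains to bound the last sum. For $i\ge0$ let $\A_i=\{s\in\A:2^{-i-1}<h_s\le2^{-i}\}$. Start from $G=I$ and add the matrices $v_sv_s^\top/(12h_s)$ for $s\in\A_i$, in increasing order of $s$. Just before $s$ is added, $G\preceq H$ holds throughout round $s$, because the earlier members of $\A_i$ are never removed. Hence $v_s^\top G^{-1}v_s\ge h_s$, and adding $s$ multiplies $\det G$ by at least $13/12$. Bounding the final determinant by the trace gives
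\[
(13/12)^{|\A_i|/d}\le1+2^i|\A_i|/(6d),
\]
so $|\A_i|=O((i+1)d)$. By \eqref{eq:ct}, $\sum_{s\in\A}c_s\le\sum_iO(i+1)2^{-i/2}=O(1)$. The other two claims now follow from \eqref{eq:ledger} and \eqref{eq:ct}.
\end{proof}

\begin{corollary}\label{cor:first}
For every $R>0$ there is an $(\infty,O(d^2/R^2),R)$-filter of size $1$. Its total loss on all rounds, kept or passed, is $O(\sqrt d)$.
\end{corollary}

\begin{proof}
We use the reduction of \cite{G}. Propose an action $x$ that maximizes $\bkt{p_t}{\cdot}$. If the feedback $y$ equals $x$, keep the round and change nothing. Otherwise return $v_t=(y-x)/\norm{y-x}$ to the cutting-plane algorithm. Since
\[
0\le\bkt{w^*}{y-x}\le\bkt{w^*-p_t}{y-x},
\]
this is a legal answer and the loss is at most $2r_t$. Keep the round if and only if $\alpha_t\ge2C/R$. By Theorem \ref{thm:weighted}, the kept rounds cost at most $R$, at most $4C^3d^2/R^2$ rounds are passed, and all rounds together cost at most $2C\sqrt d$.
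\end{proof}

\subsection{A filter that uses a list}\label{sec:second}

Fix an integer $m\ge36$ and a margin $\eps>0$. Let
\[
k=\log m,\qquad n=d/k,\qquad\eta=k/(2\eps).
\]
The state of the filter is a probability measure $\mu$, initially the Gaussian $\gamma=\mathcal N(0,I/d)$. A round goes as follows.
\begin{enumerate}
\item Propose the list $S$ of Lemma \ref{lem:stable} with $q=6m^2$. It has at most $36m^4\le m^5$ actions.
\item On feedback $y$, let $\ell=\ell_{S,y}$ and $P(s)=\mu(\ell>s)$.
\item If $P(-\eps)\ge3/(2m)$, keep the round and let $\phi=\eta\ell$. Otherwise pass it and let $\phi=2\eta\min(\ell,0)$.
\item Multiply the density of $\mu$ by $e^\phi$ and normalize.
\end{enumerate}
Each $\phi$ is concave and Lipschitz, so $\mu$ stays well defined and log-concave. The analysis uses only the following facts, which would survive an additive error of $1/(2m^2)$ in computing $P$:
\begin{equation}\label{eq:tests}
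P(0)\le m^{-2};\qquad P(-\eps)\ge1/m\ \text{ if kept};\qquad P(-\eps)\le2/m\ \text{ if passed}.
\end{equation}

We first show that no round increases the total mass, however large $\eta$ is.

\begin{lemma}\label{lem:mass}
In a kept round $\E_\mu e^\phi\le1$. In a passed round $\E_\mu e^\phi\le e^{-k/2}$.
\end{lemma}

\begin{proof}
In a passed round, $\E_\mu e^\phi\le P(-\eps)+e^{-2\eta\eps}\le3/m\le e^{-k/2}$.

Consider a kept round. If $P(0)=0$, then $\phi\le0$ almost surely and we are done. Otherwise $P$ is positive near $0$. By Pr\'ekopa's theorem $\log P$ is concave, so it has a supporting line at $0$, of slope $-\kappa$ say. By \eqref{eq:tests},
\[
P(s)\le e^{-2k-\kappa s}\qquad\text{for all }s\in\R .
\]
Taking $s=-\eps$ and using $P(-\eps)\ge e^{-k}$ shows that $\kappa\ge k/\eps=2\eta$. The same inequality shows that $\ell$ is stochastically dominated by $(Z-2k)/\kappa$, where $Z$ is exponential with mean $1$. With $\beta=\eta/\kappa\le1/2$, it follows that
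\[
\E_\mu e^{\eta\ell}\le\frac{e^{-2k\beta}}{1-\beta}\le e^{-2k\beta+2\beta}\le1 .\qedhere
\]
\end{proof}

On the other hand, the mass near $w^*$ grows with the loss on kept rounds. Comparing the two estimates bounds this loss and the number of passed rounds together.

\begin{theorem}\label{thm:second}
For every $N\ge1$, this is an $(N,\,19n\Lambda,\,19\eps n\Lambda)$-filter of size $m^5$, where
\[
\Lambda=\log\Big(e+\frac{N}{\eps n^{3/2}}\Big).
\]
\end{theorem}

\begin{proof}
Suppose the filter passes $N'$ rounds and loses $R$ on the kept ones. Let $\Phi$ be the sum of all the functions $\phi$. By Lemma \ref{lem:mass},
\[
\log\E_\gamma e^\Phi\le-kN'/2 .
\]
Since the feedback is valid, $\phi(w^*)=0$ in every passed round. Hence $\Phi(w^*)=\eta R$.

Let $\tau=e^{-\Lambda}$ and $\nu=\mathcal N(w^*,\tau^2I/d)$. Then
\[
\mathrm{KL}(\nu\,\|\,\gamma)=\frac d2\big(\norm{w^*}^2+\tau^2-1\big)+d\Lambda\le\frac d2+d\Lambda .
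\]
In each round, the usual bound on a maximum of Gaussians gives
\[
\E_{w\sim\nu}|\ell(w)-\ell(w^*)|\le\E_{w\sim\nu}\max_{x\in S}|\bkt{w-w^*}{y-x}|\le\frac{2\tau}{\sqrt d}\sqrt{2\log(2m^5)}\le\frac{8\tau}{\sqrt n}.
\]
As $\phi$ is a $2\eta$-Lipschitz function of $\ell$, we get $\E_\nu\Phi\ge\eta R-16\eta N\tau/\sqrt n$. By Jensen's inequality, $\log\E_\gamma e^\Phi\ge\E_\nu\Phi-\mathrm{KL}(\nu\,\|\,\gamma)$. Combining these bounds and multiplying by $2/k$ gives
\[
N'+\frac R\eps\le\frac{16N\tau}{\eps\sqrt n}+n+2n\Lambda\le19n\Lambda,
\]
where the last step uses $\tau\le\eps n^{3/2}/N$ and $\Lambda\ge1$.
\end{proof}

\subsection{Filters that pass nothing}

We end the series with one of two known constructions: the preference perceptron \cite{SJ}, or, for very long lists, the polytope approximation of Bronshtein and Ivanov \cite{BI}. We give the proofs to show that the constants do not depend on $d$.

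\begin{lemma}\label{lem:last}
There is an $(N,0,2\sqrt N)$-filter of size $1$. For every integer $s\ge1$ there is an $(N,0,O(Ns^{-2/(d-1)}))$-filter of size $s$.
\end{lemma}

\begin{proof}
For the first, start from $p=0$, propose a maximizer $x$ of $\bkt p\cdot$, and add $y-x$ to $p$. Since $\bkt p{y-x}\le0$, each round increases $\norm p^2$ by at most $4$. The total loss is $\bkt{w^*}p\le2\sqrt N$.

For the second, let $\delta=60s^{-1/(d-1)}$. We find a list with loss $O(\delta^2)$ for all $w^*\in\B$. If $\delta>1$, any list will do. Otherwise take a maximal $\delta$-separated set on the sphere of radius $2$. Comparing volumes in the surrounding shell shows that it has at most $2d(5/\delta)^{d-1}$ points. For each such point $z'$, let $x'$ be the nearest point in the convex hull of the action set, and list $d+1$ actions whose convex hull contains $x'$. The list has at most $2d(d+1)(5/\delta)^{d-1}\le(60/\delta)^{d-1}=s$ actions.

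Let $w$ be a unit vector and let $x$ be an action maximizing $\bkt w\cdot$. Choose $\lambda\ge1$ so that $z=x+\lambda w$ has norm $2$, and choose $z'$ in the separated set with $\norm{z-z'}\le\delta$. Optimality of $x'$ gives $\bkt{z'-x'}{x-x'}\le0$, so
\[
\lambda\bkt w{x-x'}\le\bkt{(z-z')-(x-x')}{x-x'}\le\delta^2/4 .
\]
Some listed action is at least as good for $w$ as $x'$. The bound extends to all $w\in\B$ by scaling.
\end{proof}

\section{List Contextual Recommendation}

\subsection{An optimal algorithm}

We now put the filters in series, choosing the margins so that each list filter halves the number of rounds.

\begin{theorem}\label{thm:upper}
For all $d\ge2$ and $L\ge1$, there is a deterministic algorithm with list size $L$ whose total loss under valid feedback is $O\big(L^{-2/(d-1)}\sqrt{1+d/\log 2L}\big)$ for every horizon.
\end{theorem}

\begin{proof}
Let $\rho=L^{-2/(d-1)}$ and let $L_0$ be a large absolute constant. If $L\le L_0$, the claimed bound is $\Theta(\sqrt d)$ and follows from Corollary \ref{cor:first}. Otherwise let
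\[
m=\lfloor L^{1/6}\rfloor,\qquad k=\log m,\qquad n=d/k,\qquad\bar n=\max(1,n).
\]
Then $6k\le\log L\le7k$, so our goal is a total loss of $O(\rho\sqrt{\bar n})$. We also have
\begin{equation}\label{eq:rho}
\log(1/\rho)\le28/n\le14k .
\end{equation}

\emph{The first filter.} Use Corollary \ref{cor:first} with $R=\rho\sqrt{\bar n}$. Since $d\le k\bar n$, it passes $O(k^2\bar n/\rho^2)$ rounds. By \eqref{eq:rho}, this is at most $2^J\bar n$ for an integer $J=O(k)$.

\emph{The middle filters.} For $j\ge1$, apply Theorem \ref{thm:second} with $N=2^j\bar n$ and $\eps=2^{-j}\rho/\sqrt{\bar n}$. Then $N/(\eps n^{3/2})=4^j(\bar n/n)^{3/2}/\rho$, and so
\[
19n\Lambda\le19\Big(n\log(e+4^j)+\frac32\,n\log\frac{\bar n}n+n\log\frac1\rho\Big)\le C_1j\bar n
\]
for an absolute constant $C_1$. Here we used \eqref{eq:rho} and $n\log(\bar n/n)\le\bar n$. Fix an absolute constant $j_0$ such that $C_1j\le2^{j-1}$ for all $j>j_0$. For each such $j$ we have a
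\[
\big(2^j\bar n,\ 2^{j-1}\bar n,\ C_1j2^{-j}\rho\sqrt{\bar n}\big)\text{-filter}.
\]
We may assume $J>j_0$. Use these filters for $j=J,J-1,\dots,j_0+1$. Their losses sum to $O(\rho\sqrt{\bar n})$.

\emph{The last filter.} At most $2^{j_0}\bar n$ rounds remain. If $n\ge1$, then $\rho\ge e^{-28}$, and the first filter of Lemma \ref{lem:last} loses $O(\sqrt{\bar n})=O(\rho\sqrt{\bar n})$. If $n<1$, then $O(1)$ rounds remain, and the second filter of that lemma with $s=\lfloor L/2\rfloor$ loses $O(\rho)$.

The sizes add up to at most $1+Jm^5+L/2$, which is at most $L$ when $L_0$ is large. Lemma \ref{lem:chain} completes the proof.
\end{proof}

\subsection{Running time}

The algorithm above computes with the measures $\mu$ exactly. We now replace them by samples. We count operations on real numbers, with roots, exponentials and logarithms at unit cost.

\begin{theorem}
If each $\X_t$ is finite and given explicitly, a randomized algorithm attains the bound of Theorem \ref{thm:upper} in expectation, using expected time $\poly(d,L,t,|\X_t|)$ in round $t$.
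\end{theorem}

\begin{proof}
The first filter follows at most $t$ line segments in round $t$, and the perceptron is immediate. For the second filter of Lemma \ref{lem:last}, choose the separated set greedily from a $\delta$-dense subset of the sphere. A grid provides one of size $O(1/\delta)^d=\poly(L)$. The proof of that lemma tolerates $\norm{z-z'}\le2\delta$ and an error $\delta^2$ in the optimality condition for $x'$, which the Frank--Wolfe method reaches in $\poly(1/\delta)=\poly(L)$ steps.

Now consider a middle filter. Its density is proportional to $\exp(-d\norm w^2/2+\Phi(w))$, where $\Phi$ is explicit, concave and $\poly(d,L,t)$-Lipschitz. We can therefore sample from it within any inverse polynomial total variation distance in polynomial time \cite{LV}. Each set $\{\ell_{S,y}>s\}$ is an intersection of at most $L$ halfspaces, and such intersections have VC dimension $O(dL\log L)$. So the empirical measure $\hat\mu$ of $\poly(d,L,t)$ fresh samples is within $1/(2m^2)$ of $\mu$ on all these sets at once. We can make the probability that this fails for some filter in round $t$ at most $\rho/(dt^2)$. Choose the list and make the decision to keep using $\hat\mu$. Unless the approximation fails, \eqref{eq:tests} holds.

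To find the list for $\hat\mu$, solve the game of Lemma \ref{lem:stable} by running multiplicative weights for the player who picks $y$. Answer each mixed strategy by drawing $q$-tuples from it until one pays at most $1/(q+\frac12)$. By Markov's inequality this takes $O(q)$ draws in expectation. After $O(q^4\log(2|\X_t|))$ iterations, the uniform distribution on the answers pays at most $1/q$ against every $y$, and serves as $\Delta$. Then draw unions $U$ until one satisfies the lemma, which we can check directly.

If no approximation ever fails, the proof of Theorem \ref{thm:upper} applies. A failure has probability at most $2\rho/d$. Even then the total loss is $O(\sqrt d)$, by the last sentence of Corollary \ref{cor:first}.
\end{proof}

\subsection{Lower bound}

The lower bound for $L=1$ reveals one coordinate of $w^*$ per round \cite{STBO}. Against a list, we reveal about $\log L$ coordinates per round.

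\begin{theorem}\label{thm:lower}
For $T\ge d$, every randomized algorithm with list size $L$ has expected regret $\Omega\big(L^{-2/(d-1)}\sqrt{1+d/\log 2L}\big)$ on some instance.
\end{theorem}

\begin{proof}
Losses are nonnegative, so we need only describe the first rounds. Let $b=\lceil8\log 2L\rceil$ and $\rho=L^{-2/(d-1)}\le1$.

Suppose $b\le d$, and take $q=\lfloor d/b\rfloor$ disjoint blocks of $b$ coordinates. Let $w^*$ have independent uniform entries $\pm1/\sqrt{qb}$ on these blocks and zeros elsewhere. For $t\le q$, let $\X_t$ consist of the vectors with entries $\pm1/\sqrt b$ on block $t$ and zeros elsewhere. The best action has value $1/\sqrt q$. The list is independent of block $t$ of $w^*$, and the value of each fixed action is centered and subgaussian with variance proxy $1/(qb)$. So the best listed action has expected value at most $\sqrt{2\log L/(qb)}\le1/(2\sqrt q)$. The expected regret is at least $\sqrt q/2$, which suffices.

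Suppose $b>d$. Then $d/\log 2L=O(1)$, and we need regret $\Omega(\rho)$. Let $\X_1=\B$ and let $w^*$ be uniform on the unit sphere. A cap of angle $\theta\le\pi/2$ has no more area than the hemisphere with the same rim, so its measure is at most $\frac12\sin^{d-1}\theta$. If $\cos\theta=1-\rho/2$, then $\sin^2\theta\le\rho$. Hence a fixed action has value at least $1-\rho/2$ with probability at most $\frac12\rho^{(d-1)/2}=1/(2L)$. By a union bound, the expected loss in the first round is at least $\rho/4$.
\end{proof}

\section{The Regret of Classical Cutting-Plane Algorithms}\label{sec:classical}

We now turn to the two algorithms behind the horizon-free bound of \cite{G}. They query the center of the John ellipsoid of $K_t$ and the center of gravity of $K_t$. In this section, regret means the worst case over all horizons, hidden points and oracles, and $d$ is large.

\subsection{An \texorpdfstring{$\exp(O(d))$}{exp(O(d))} bound for the center of gravity}

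We use the potential $\Vol(K_t+r\B)$, as in \cite{G}. Where that proof compares $K_t$ with an ellipsoid, we compare it with its symmetric part.

\begin{theorem}
The center-of-gravity algorithm has regret $\exp(O(d))$.
\end{theorem}

\begin{proof}
Fix $r>0$ and a round with $r_t\ge2dr$. Translate so that $p_t=0$, and write $K=K_t$ and $D=K\cap-K$. Take a maximal packing of translates of $D/2$ centered in $K$. They lie in $\frac32K$, so by Theorem \ref{thm:mp} there are at most $6^d$ of them. The corresponding translates of $D$ cover $K$. Hence $\Vol(K+r\B)\le6^d\Vol(D+r\B)$.

Since $K\subseteq-dK$, we have $-w^*/d\in D$. So the set
\[
W=-\frac{w^*}{2d}+\frac12\Big((D+r\B)\cap\{w:\bkt w{v_t}<0\}\Big)
\]
lies in $K+r\B$. Its points satisfy $\bkt w{v_t}<-r_t/(2d)\le-r$, so it misses $K_{t+1}+r\B$. By the symmetry of $D$,
\[
\Vol(W)=2^{-d-1}\Vol(D+r\B)\ge\tfrac12\,12^{-d}\,\Vol(K+r\B).
\]
The potential stays between $r^d\Vol(\B)$ and $(1+r)^d\Vol(\B)$, so there are at most $2d\,12^d\log(1+1/r)$ such rounds. Integrating over the threshold $s=2dr$ gives
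\[
\sum_tr_t\le2d\,12^d\int_0^2\log(1+2d/s)\,ds=\exp(O(d)).\qedhere
\]
\end{proof}

\subsection{Steering the center}

For the lower bounds, the oracle makes $K_t$ very thin in most coordinates. Both centers commute with affine maps, so they still depend on the shape of $K_t$ in the thin coordinates. The oracle can thus move the query without revealing anything about the other coordinates. The arguments in this subsection apply to either center.

Let $m=\lfloor d/5\rfloor$ and write points as $(x,z)\in\R^m\times\R^{d-m}$. Let $a=1/\sqrt m$, let $o$ be the center of the cube $Q=[0,a]^m$, and let $w^*=(o,0)$. We write $(\hat x,\hat z)$ for the current query, and describe each cut by the halfspace that it retains.

Call a convex body $K$ \emph{admissible} if it is obtained from $\B\cap\{z\ge0\}$ by adding finitely many linear constraints, each of which involves only $x$ or has the form $z_i\le f(x)$ with $f$ affine. Its \emph{base} is $P=\{x:(x,0)\in K\}$, which is also its projection to $\R^m$.

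\begin{lemma}\label{lem:prepare}
In finitely many rounds, the oracle can reach an admissible knowledge set with base $Q$.
\end{lemma}

\begin{proof}
First make the cuts $w_i\ge0$ for $i=1,\dots,d$. Each passes through the current center, by reflection symmetry in coordinate $i$.

Then treat each $j\le m$ in turn. While $\hat x_j\ge a$, make the cut $x_j\le\hat x_j$. If the constraint $x_j\le b$ is present, then \eqref{eq:center} with $g=b-x_j$ and $w=0$ gives $\hat x_j\le bd/(d+1)$, so this loop ends. Now make the cut $z_1\le\theta(a-x_j)$, where $\theta=\hat z_1/(a-\hat x_j)>0$. All these cuts retain $Q\times\{0\}$, which contains $w^*$, and together they force $x\in Q$.
\end{proof}

\begin{lemma}\label{lem:steer}
Suppose the knowledge set is admissible with base $P\ni o$. Let $f_1,\dots,f_{d-m}$ be affine functions that are nonnegative on $P$ and not identically zero, and let
\[
K^*=\{(x,z):x\in P,\ 0\le z_i\le f_i(x)\text{ for all }i\}.
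\]
In finitely many rounds, the oracle can bring $\hat x$ arbitrarily close to the $x$-part of the center of $K^*$, keeping the knowledge set admissible with base $P$.
\end{lemma}

\begin{proof}
The query is an interior point, so $\hat z_i>0$ and $f_i(\hat x)>0$. Cycle through the indices $i$, making the cut $z_i\le\theta_if_i(x)$ with $\theta_i=\hat z_i/f_i(\hat x)$. This cut passes through the query and retains $P\times\{0\}$.

When index $i$ next comes up, apply \eqref{eq:center} with $g=\theta_if_i(x)-z_i$ and $w=(\hat x,0)$. It gives $\hat z_i\le\frac d{d+1}\theta_if_i(\hat x)$. Hence every $\theta_i$ tends to $0$.

Rescale each $z_i$ by $1/\theta_i$. The rescaled knowledge set lies in $K^*$. For $x$ in a compact subset $P'$ of the interior of $P$, the constraints that were present at the start hold for all small enough $z\ge0$. So the rescaled set eventually contains $K^*\cap\{x\in P'\}$. It therefore converges to $K^*$ in the Hausdorff metric, and its center converges too. The rescaling does not change the $x$-part of the center.
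\end{proof}

\subsection{Lower bounds}

In both constructions the oracle starts from Lemma \ref{lem:prepare}. It then steers the query to one target after another, and at each target makes a costly cut that spares all later targets.

\begin{theorem}
The center-of-gravity algorithm has regret $\exp(\Omega(d))$.
\end{theorem}

\begin{proof}
By the Gilbert--Varshamov bound, $Q$ has at least $e^{m/8}$ vertices at pairwise Hamming distance at least $m/4$. These are the targets. We maintain that the base $P\subseteq Q$ contains $o$ and every unused target.

Take an unused target $u$. Let $g_j(x)=x_j$ if $u_j=a$ and $g_j(x)=a-x_j$ otherwise, and let $\bar g=\frac1m\sum_jg_j$. In Lemma \ref{lem:steer}, use each $g_j$ four times and let the other functions equal $1$. For a uniform point of $K^*$, the density of $x$ on $P$ is proportional to $\prod_jg_j^4$. For $0<s<1$, the map $x\mapsto(1-s)x+su$ sends $P$ into itself. Since $0\le g_j\le a$ on $P$, a change of variables gives
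\[
1\ge(1-s)^m\,\E\prod_j\Big(1+s\big(\tfrac a{g_j}-1\big)\Big)^4\ge(1-s)^m\Big(1+4s\sum_j\E\big[\tfrac a{g_j}-1\big]\Big).
\]
Letting $s\to0$ shows that $\frac1m\sum_j\E[a/g_j]\le5/4$. By Jensen's inequality, $\bar g(\E x)\ge4a/5$.

Steer until $\bar g(\hat x)\ge3a/4$, and make the cut $\bar g(x)\le\bar g(\hat x)$. Every other target has $\bar g\le3a/4$ and survives. Since $\bar g(o)=a/2$ and $\norm{\nabla\bar g}=a$, the cut is legal and has regret at least $1/4$. The total regret is at least $e^{m/8}/4$.
\end{proof}

The John ellipsoid is unaffected by constraints that it already satisfies. This lets the oracle pack its targets more densely.

\begin{theorem}
The John ellipsoid algorithm has regret $\exp(\Omega(d\log d))$.
\end{theorem}

\begin{proof}
Take a maximal $am^{1/4}$-separated subset of $[a/3,2a/3]^m$ that contains $o$. The unit ball of $\R^m$ has volume at most $(5/\sqrt m)^m$, so this set has $M\ge(m^{1/4}/15)^m$ points. Order them as $c_1,\dots,c_M=o$ by nonincreasing distance from $o$. We maintain that, before phase $i<M$, the base $P\subseteq Q$ contains every point of $Q$ within distance $a$ of one of $c_i,\dots,c_M$.

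For $\lambda\in[0,1]$, consider the planar trapezoid
\[
0\le x_j\le a,\qquad0\le z_j\le\lambda x_j+(1-\lambda)(a-x_j).
\]
It is a triangle for $\lambda=0$ and for $\lambda=1$, and the center of its John ellipse then has $x_j=a/3$ and $x_j=2a/3$ respectively. By continuity, some $\lambda$ makes this coordinate equal to the $j$-th coordinate of $c_i$. For $j\le m$, let $f_j$ be the resulting upper bound on $z_j$, and let the other functions equal $1$. Then $K^*=\Pi\cap\{x\in P\}$, where $\Pi$ is a product of trapezoids and intervals.

Write ellipsoids as $c+\Sigma^{1/2}\B$. Let $E$ be the ellipsoid whose center and block-diagonal matrix $\Sigma$ are assembled from the John ellipsoids of the factors of $\Pi$. Then $E\subseteq\Pi$. Any ellipsoid in $\Pi$ projects into each factor, and the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. So $E$ is the John ellipsoid of $\Pi$. Its projection to $\R^m$ lies in $Q$, is centered at $c_i$, and is axis-parallel with semi-axes at most $a/2$. This projection thus lies in $P$. Hence $E\subseteq K^*$, and $E$ is also the John ellipsoid of $K^*$.

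Steer until $\norm{\hat x-c_i}\le a$, and make the cut $\bkt{x-\hat x}v\ge0$ with $v=(o-c_i)/\norm{o-c_i}$. For $l>i$ we have $\norm{c_l-o}\le\norm{c_i-o}\le a\sqrt m/6$, and so
\[
\bkt{c_l-c_i}v\ge\frac{\norm{c_l-c_i}^2}{2\norm{c_i-o}}\ge3a .
\]
Thus $\bkt{c_l-\hat x}v\ge2a$, which preserves the invariant. The case $l=M$ shows that the cut is legal and has regret at least $2a$. The total regret is at least $2a(M-1)=\exp(\Omega(d\log d))$.
\end{proof}

\section{Local Contextual Recommendation}\label{sec:local}

In this variant $|\X_t|\le A$, and the feedback is any action that is valid for the list. Regret is still measured against the best action in $\X_t$. The reduction of \cite{G}, combined with \cite{Gupta}, gives regret $O(\frac AL\sqrt d)$.

\subsection{A low-regret algorithm}

As in \cite{G}, we spend part of the list on uniform exploration.

\begin{theorem}
For $2\le L\le A$, there is an algorithm for local contextual recommendation with expected regret $O\big(\frac AL\sqrt{1+d/\log L}\big)$.
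\end{theorem}

\begin{proof}
Run the algorithm of Theorem \ref{thm:upper} with list size $\lceil L/2\rceil$. To its list $S_t$, add a uniformly random subset of $\X_t$ of size $\min(\lfloor L/2\rfloor,|\X_t|)$. The feedback $y_t$ is always valid for $S_t$. Given the past and $\X_t$, with probability at least $\lfloor L/2\rfloor/A$ the random subset contains an optimal action, and then $y_t$ is optimal. Hence
\[
\frac{\lfloor L/2\rfloor}A\,\E[\mathrm{Reg}]\le\E\sum_t\ell_{S_t,y_t}(w^*)=O\Big(\sqrt{1+d/\log L}\Big).\qedhere
\]
\end{proof}

\subsection{Lower bound}

The hard instance of \cite{G} hides the best action behind a safe one. We use many independent low-dimensional copies of it. The resulting bound matches the previous theorem when $A\le L^{O(1)}$.

\begin{theorem}
There is an absolute constant $c>0$ such that, for $4L\le A\le2^{cd}$ and large enough $T$, every algorithm has expected regret $\Omega\big(\frac AL\sqrt{d/\log A}\big)$ on some instance.
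\end{theorem}

\begin{proof}
For some $b=O(\log A)$, there is a set $U$ of $A-1$ unit vectors in $\R^b$ with pairwise inner products at most $1/2$. Set aside one coordinate vector $e_0$. Place copies $U_1,\dots,U_q$ of $U$ in disjoint blocks of the other coordinates, where $q=\lfloor(d-1)/b\rfloor$ is positive when $c$ is small. Choose $u_i\in U_i$ independently and uniformly, and let
\[
w^*=\frac{e_0}{\sqrt2}+\frac1{\sqrt{2q}}\sum_iu_i,\qquad x_0=\frac{e_0}{2\sqrt q}.
\]
Phase $i$ offers $U_i\cup\{x_0\}$ for $\lfloor(A-1)/(2L)\rfloor$ rounds. The action $u_i$ has value $1/\sqrt{2q}$, the action $x_0$ has half that value, and no other action beats $x_0$. The user reports $u_i$ if it is listed and $x_0$ otherwise.

Until $u_i$ is listed, the feedback does not depend on it. At most half of $U_i$ can be listed during the phase, so with probability at least $1/2$ the action $u_i$ is never listed. Each of the $q$ phases thus has expected regret $\Omega(A/(L\sqrt q))$.
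\end{proof}

\end{document}
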